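# Cross-validation and the phase transition of penalized splines for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With suitable deterministic tuning, penalized splines with a $q$th order penalty estimate $q$ times differentiable mean and covariance functions uniformly at the root-$n$ rate, up to logarithms, once each of $n$ subjects has about $n^{1/(2q)}$ observations. We determine how much of this survives leave-one-subject-out cross-validation with squared loss. We assume Gaussian data, $N$ observations per subject, and a number of basis functions that lies between $n^{1/(2q)}$ and $n$ and is $o(N/\log n)$.

For the mean, under fixed common or random design, the phase transition disappears. For every continuous non-polynomial covariance function, the worst-case uniform error has exact order $n^{-q/(2q+1)}$, however large $N$ is. For the covariance, under fixed common design with $q\ge2$, the exact order is $(nN)^{-q/(2q+3)}+n^{-1/2}$. Here the transition survives, but moves to $N\simeq n^{3/(2q)}$.

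*Keywords:* cross-validation; functional data analysis; lower bounds; penalized splines; uniform convergence

## 1. Introduction

A central fact about functional data is that sufficiently frequent measurements yield parametric rates [4,15]. Xiao [12] established this phase transition for penalized splines, in both the $L_2$ and the uniform norm. When the penalty order $q$ matches the smoothness, the transition occurs near $N=n^{1/(2q)}$ for the mean and the covariance alike. Beyond it, a whole range of smoothing parameters is optimal. These theorems concern deterministic smoothing parameters, while cross-validation is suggested in [12] for practice. We ask how far the uniform rates extend to the cross-validated estimators.

The standard criterion for curves leaves out one subject at a time [11]. It is also implemented in software for simultaneous confidence bands [6], where uniform error matters. Its theoretical support concerns squared error: see Hart and Wehrly [7] for kernel smoothing of Gaussian curves, and Xu and Huang [14] for penalized splines. Optimal uniform rates on a common grid are derived in [1,2], which examine cross-validation by simulation. It is known that global and local risks can conflict [3], and that boundary effects can dominate the error of smoothing splines [10]. We know of no earlier determination of uniform rates under leave-one-subject-out cross-validation.

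First, we show that the cross-validated mean estimator has no phase transition in the uniform norm. Its worst-case error is of order $n^{-q/(2q+1)}$, which up to a logarithm is the rate attainable with one randomly placed observation per subject.

Second, we give a fixed example. If the curves are rougher than Brownian motion and densely observed, a polynomial loss occurs at the mean function $t^q/q!$, and we find its exact order. On the same data, leaving out single observations gives the root-$n$ rate up to a logarithm, even though that criterion ignores the within-subject correlation.

Third, we find the exact rate of the cross-validated covariance estimator under fixed common design. Positive semidefiniteness bounds the process variance that smoothing can remove by the bias that it creates. As a result the root-$n$ rate is attained, but the required number of observations is the cube of the usual threshold.

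### 1.1. Functional data model

We observe
$$Y_{ij}=\mu(T_{ij})+X_i(T_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N,$$
where $T_{ij}\in[0,1]$ and $N$ depends on $n$. The processes $X_i$ have mean zero and covariance function $\sigma$. Put $e_{ij}=X_i(T_{ij})+\epsilon_{ij}$.

### 1.2. Notation

The supremum norm is $\|\cdot\|$. We write $a\preceq b$ for $a=O(b)$, and $a\simeq b$ if also $b\preceq a$. The positive constants $c,C$ do not depend on $n$ or on smoothing parameters.

Let $\mathcal F_p$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,p$ are continuous and bounded by one. Let $\mathcal S_p$ be the set of covariance functions on $[0,1]^2$ whose partial derivatives of total orders $0,\dots,p$ are continuous and bounded by one. This corresponds to the second of the two definitions of bivariate smoothness in [12].

An error $\Delta_n$ has *exact order* $r_n$ over a class if both of the following hold:

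- $\Delta_n=O_{\mathbb P}(r_n)$ uniformly over the class;
- for some $c>0$ and all large $n$, the supremum of $\mathbb P(\Delta_n\ge cr_n)$ over the class is at least $1/3$.

### 1.3. Organization of the paper

Section 2 defines the estimators. Sections 3 and 4 treat the mean and the covariance. All proofs are in the Appendix.

## 2. Penalized spline estimators

### 2.1. Mean function estimation

Let $B=(B_1,\dots,B_K)'$ be the B-splines of order $m$ on $[0,1]$ with knots $h\mathbb Z$, where $h=1/(K-m+1)$. For a sequence $\theta$, set $(\partial\theta)_k=(\theta_{k+1}-\theta_k)/h$ and $\|\theta\|_h^2=h\sum_k\theta_k^2$. The difference penalty of $f=B'\theta$ is
$$J(f)=\theta'P\theta=\|\partial^q\theta\|_h^2 .$$
As in [12], $\widehat\mu_\lambda$ is the spline minimizing
$$\frac1{nN}\sum_{i,j}\{Y_{ij}-f(T_{ij})\}^2+\lambda J(f).$$
The value $\lambda=\infty$ is included as a limit. Write $G_n=(nN)^{-1}\sum_{i,j}B(T_{ij})B'(T_{ij})$ and $H_\lambda=G_n+\lambda P$.

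Let $\widehat\mu_\lambda^{(-i)}$ be the same estimator computed from the other $n-1$ subjects. We choose $\widehat\lambda$ to minimize
$$\mathrm{CV}(\lambda)=\frac1{nN}\sum_{i,j}\{Y_{ij}-\widehat\mu^{(-i)}_\lambda(T_{ij})\}^2$$
over $[0,\infty]$, and set $\widehat\mu=\widehat\mu_{\widehat\lambda}$. Any measurable minimizer may be used, and the scaling of $P$ has no effect on $\widehat\mu$. Leaving out single observations instead defines $\widehat\mu_{\rm obs}$.

### 2.2. Covariance function estimation

Here all subjects share a grid $T_1,\dots,T_N$. Let $\bar Y_j=n^{-1}\sum_iY_{ij}$ and $Z_{ijl}=(Y_{ij}-\bar Y_j)(Y_{il}-\bar Y_l)$. The estimator $\widehat\sigma_\lambda$ of [12], a modification of the sandwich smoother [13], minimizes
$$\frac1{nN(N-1)}\sum_i\sum_{j\ne l}\{Z_{ijl}-F(T_j,T_l)\}^2+\mathcal P_\lambda(F)$$
over tensor-product splines $F$ with $L$ marginal basis functions. The quadratic form $\mathcal P_\lambda$ has matrix
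$$\lambda G_n\otimes P+\lambda P\otimes G_n+\lambda^2P\otimes P,$$
with $L$ in place of $K$. We write $\widehat\sigma$ for the estimator at a minimizer $\widehat\lambda_\sigma\in[0,\infty]$ of
$$\mathrm{CV}_\sigma(\lambda)=\frac1{nN(N-1)}\sum_i\sum_{j\ne l}\{Z_{ijl}-\widehat\sigma_\lambda^{(-i)}(T_j,T_l)\}^2 .$$
The products $Z_{ijl}$ are computed once, before any subject is left out.

## 3. Asymptotic properties of mean function estimator

**Assumption 1.** The $X_i$ are independent centered Gaussian processes with a continuous covariance function $\sigma$, and $\|\sigma\|\le1$. The errors are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables, independent of the $X_i$, with fixed $\sigma_\epsilon>0$.

**Assumption 2.** One of the following holds.

(a) Fixed common design: $T_{ij}=(j-1/2)/N$.

(b) Random independent design: the $T_{ij}$ are independent of each other, of the processes and of the errors. They have a fixed distribution $Q$ whose density is bounded away from zero and infinity.

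**Assumption 3.** The integers $1\le q<m$ are fixed, $K\to\infty$, $K\le n$ and $K\log n=o(N)$.

The last condition is a logarithmic strengthening of the condition $K\le c_0N$ used for the common design in [12]. There is no upper limit on $N$.

### 3.1. Worst-case rate

**Theorem 3.1 (Mean function: upper bound).** *Under Assumptions 1–3, uniformly over $\mu\in\mathcal F_q$,*
$$\|\widehat\mu-\mu\|_{L_2}=O_{\mathbb P}(K^{-q}+n^{-1/2}),\qquad \|\widehat\mu-\mu\|=O_{\mathbb P}\big(K^{-q}+n^{-q/(2q+1)}\big).$$

Thus cross-validation keeps the parametric $L_2$ rate. The slower uniform rate cannot be improved.

**Theorem 3.2 (Mean function: lower bound).** *Let Assumptions 1–3 hold with a fixed $\sigma$ that is not a polynomial of degree less than $q$ in each variable. For every integer $p\ge q$ there is $c>0$ such that, for all large $n$,*
$$\sup_{\mu\in\mathcal F_p}\mathbb P\Big\{\|\widehat\mu-\mu\|\ge c\big(K^{-p}+n^{-p/(2p+1)}\big)\Big\}\ge\frac13 .$$
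*In particular, if $K\succeq n^{1/(2q+1)}$, then $\|\widehat\mu-\mu\|$ has exact order $n^{-q/(2q+1)}$ over $\mathcal F_q$.*

The theorem covers even analytic processes of rank one. Its explanation is that the criterion treats $n^{-1}\sum_iX_i$ as noise, and accepts an integrated squared bias of order $1/n$ to remove it. A bump of width $w$ and height $w^q$ contributes only $w^{2q+1}$ to that bias. It can therefore be erased when $w\simeq n^{-1/(2q+1)}$, although its height is far above the noise level.

Leaving out single observations does not have this defect.

**Proposition 3.1.** *Under Assumptions 1–3, uniformly over $\mu\in\mathcal F_q$,*
$$\|\widehat\mu_{\rm obs}-\mu\|=O_{\mathbb P}\big\{K^{-q}+(nN)^{-q/(2q+2)}+(\log n/n)^{1/2}\big\}.$$

### 3.2. A fixed mean function

The bump in Theorem 3.2 changes with $n$, whereas the results of [12] are stated for a fixed mean function. In the next example both $\mu$ and $\sigma$ are fixed.

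**Theorem 3.3 (Mean function: a fixed example).** *Let Assumptions 1–3 hold with $n^{1/(2q)}\le K\le N^{1/2}$. Let $\mu(t)=t^q/q!$, and let $\sigma$ be fixed and satisfy*
$$c_1|s-t|^\gamma\le\mathbb E\{X_i(s)-X_i(t)\}^2\le c_2|s-t|^\gamma,\qquad s,t\in[0,1],\tag{3.1}$$
*for some $c_1,c_2>0$ and $0<\gamma<1$. Then $\|\widehat\mu-\mu\|$ has exact order $n^{-q/(2q+1-\gamma)}$ at this model, whereas*
$$\|\widehat\mu_{\rm obs}-\mu\|=O_{\mathbb P}\{(\log n/n)^{1/2}\}.$$

For instance, take cubic splines with a second order penalty, the mean $t^2/2$, and fractional Brownian motion with Hurst index $1/4$. The uniform error is then of order $n^{-4/9}$. The role of the bump is played by a boundary layer of the kind studied in [10].

## 4. Asymptotic properties of covariance function estimator

**Theorem 4.1 (Covariance function: exact rate under fixed common design).** *Let Assumptions 1, 2(a) and 3 hold, with $L$ in place of $K$ and $q\ge2$. The mean function is arbitrary. Then $\|\widehat\sigma-\sigma\|$ has exact order*
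$$L^{-q}+(nN)^{-q/(2q+3)}+n^{-1/2}$$
*over $\mathcal S_q$. In particular, if $L\succeq n^{1/(2q)}$, the root-$n$ rate holds uniformly over $\mathcal S_q$ if and only if $N\succeq n^{3/(2q)}$.*

For the mean, the target and the variation between subjects are unrelated. For the covariance, the target determines that variation. Inequality (A.10) shows that smoothing removes little variance from $X_i\otimes X_i$ unless it already has a large bias. The remaining incentive to smooth comes from products of $X_i$ with measurement errors, and has size $(nNw)^{-1}$ at bandwidth $w$. Balancing this against the squared $L_2$ norm $w^{2q+2}$ of a bivariate bump gives the middle term.

Table 1 collects the conclusions. Its first row follows from Lemmas A.1 and A.7, which hold simultaneously for all $\lambda$. They also show that restricting the search to $\lambda\preceq1/n$ removes both losses.

**Table 1.** Conditions for a worst-case uniform rate of $n^{-1/2}$, allowing a factor $(\log n)^{1/2}$ for the mean. Here $K\simeq L\simeq n^{1/(2q)}$ and the assumptions of the respective results hold.

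| Choice of $\lambda$ | Mean | Covariance |
|---|---|---|
| Any $\lambda\preceq1/n$ | $N\gg n^{1/(2q)}\log n$ suffices | $N\gg n^{1/(2q)}\log n$ suffices |
| Leave one observation out | $N\succeq n^{1/q}$ suffices | not studied |
| Leave one subject out | no $N$ suffices | if and only if $N\succeq n^{3/(2q)}$ |

We do not treat covariance estimation under random design, data-driven numbers of knots, or criteria with a supremum loss such as the one in [2].

## Appendix: Technical proofs

### A.1. Proofs of theorems for mean function estimation

**Notation.** Let $Q_{ni}$ be the empirical distribution of the times of subject $i$, and let $Q_n=n^{-1}\sum_iQ_{ni}$. Divide each knot interval into $2m$ equal cells. We work on the event that
$$ch\le Q_{ni}(I)\le Ch\quad\text{for every subject $i$ and every cell $I$}.$$
Under the common design this holds for large $n$. Under the random design, Chernoff's inequality bounds its failure probability by $CnKe^{-cN/K}\to0$. Expectation given the design is denoted by $\mathbb E_T$.

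On a knot interval, a polynomial of degree less than $m$ is bounded by a constant times its largest absolute value at any $m$ points taken from alternate cells. Together with the stability of the B-spline basis, this gives
$$\int BB'\,dQ_{ni}\simeq hI\quad\text{for all }i,\qquad G_n\simeq hI.\tag{A.1}$$

Let $\langle\cdot,\cdot\rangle$ be the average inner product over the observations, with norm $\|\cdot\|_n$. Functions are evaluated at the design points. Choose an orthonormal spline basis $\phi_1,\dots,\phi_K$ that diagonalizes $J$, with eigenvalues $0\le\nu_k\le Ch^{-2q}$. Put
$$s_k=\frac1{1+\lambda\nu_k},\qquad S_\lambda u=\sum_ks_k\langle u,\phi_k\rangle\phi_k,\qquad D_\lambda=I-S_\lambda .$$
Then $\widehat\mu_\lambda=S_\lambda Y$, and the $S_\lambda$ are ordered smoothers in the sense of [9]. The kernel of $S_\lambda$ is $\mathcal K_\lambda(s,t)=B'(s)H_\lambda^{-1}B(t)$. Define
$$a_\lambda(f)=\|f\|_n^2+\lambda J(f),\qquad b_\lambda=(h\vee\lambda^{1/(2q)})\wedge1,\qquad V(\lambda)=\mathbb E_T\langle X,D_\lambda X\rangle,$$
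where $X$ is one copy of the process, evaluated at all design points.

Fix a smooth $\psi$ supported in $[-1/2,1/2]$ with $0\le\psi\le1=\psi(0)$, and let $\psi_w(t)=\psi\{(t-1/2)/w\}$.

Let $S_\lambda^\circ$ be the block diagonal part of $S_\lambda$, with one block per subject. By (A.1),
$$0\le S_\lambda^\circ\le S_0^\circ\le Cn^{-1}I.\tag{A.2}$$
If weights and penalty are held fixed, the vector of leave-out residuals is $(I-S_\lambda^\circ)^{-1}D_\lambda Y$; see [14, Lemma 3.1]. Renormalizing the weights only rescales $\lambda$. Hence $\widetilde\lambda=(1-1/n)\widehat\lambda$ minimizes
$$\widetilde{\mathrm{CV}}(\lambda)=\|(I-S_\lambda^\circ)^{-1}D_\lambda Y\|_n^2 .$$
Moreover $S_{\widetilde\lambda}-S_{\widehat\lambda}=n^{-1}S_{\widetilde\lambda}(S_0-S_{\widehat\lambda})$. Lemma A.1(c,d) then gives $\|\widehat\mu-\widehat\mu_{\widetilde\lambda}\|=O_{\mathbb P}(1/n)$, so it suffices to study $\widehat\mu_{\widetilde\lambda}$.

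**Proof of Theorem 3.1 and Proposition 3.1.** Let $h\le w\le1$ and $\lambda_0=w^{2q}$. By Lemma A.1(c,d),
$$\sup_{\lambda\le\lambda_0}\|\widehat\mu_\lambda-\mu\|=O_{\mathbb P}\{w^q+(\log n/n)^{1/2}\}.$$
Suppose that $\widetilde\lambda\ge\lambda_0$, and put $g=\widehat\mu_{\lambda_0}-\widehat\mu_{\widetilde\lambda}$. We have
$$\|D_{\widetilde\lambda}Y\|_n^2\le\widetilde{\mathrm{CV}}(\widetilde\lambda)\le\widetilde{\mathrm{CV}}(\lambda_0).$$
Lemma A.2 therefore yields
$$a_{\lambda_0}(g)\le\widetilde{\mathrm{CV}}(\lambda_0)-\|D_{\lambda_0}Y\|_n^2\le C\|S^\circ_{\lambda_0}\|_{\rm op}\|Y\|_n^2 .\tag{A.3}$$
Since $\|Y\|_n=O_{\mathbb P}(1)$, (A.2) and Lemma A.1(a) give $\|g\|=O_{\mathbb P}\{(nw)^{-1/2}\}$. The choice $w=h\vee n^{-1/(2q+1)}$ proves the uniform bound.

For the $L_2$ bound, use (A.3) with $\lambda_0=0$, which gives $\|g\|_{L_2}=O_{\mathbb P}(n^{-1/2})$. Also $\|S_0\mu-\mu\|\le Ch^q$, and independence of the subjects gives
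$$\mathbb E_T\|S_0e\|_n^2=\mathbb E_T\langle e,S_0^\circ e\rangle\le C/n.\tag{A.4}$$
The empirical and $L_2$ norms are equivalent on splines, so the bound follows.

For $\widehat\mu_{\rm obs}$, repeat the argument with blocks of size one and rescaling factor $1-1/(nN)$. Lemma A.1(b) now gives $\|S_{\lambda_0}^\circ\|_{\rm op}\le C/(nNw)$, so $\|g\|=O_{\mathbb P}\{(nN)^{-1/2}w^{-1}\}$. Take $w=h\vee(nN)^{-1/(2q+2)}$. □

**Proof of Theorem 3.2.** The class $\mathcal F_p$ contains a bump of height $ch^p$ supported in the first half of a knot interval. A polynomial of degree less than $m$ is bounded on that interval by a constant times its supremum on the second half. Hence every spline is at distance at least $c'h^p$ from this bump. It remains to consider those $n$ for which $w=n^{-1/(2p+1)}\ge h$.

Take $\mu=\delta w^p\psi_w$, which lies in $\mathcal F_p$ for small $\delta$. By Lemma A.1(c), there is $C_0$ such that
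$$\|S_\lambda\psi_w\|\le1/2\quad\text{for all }\lambda\ge\lambda_*=(C_0w)^{2q}.\tag{A.5}$$
By Lemmas A.3 and A.5, the function $\Gamma$ of Lemma A.3 satisfies $\Gamma(\lambda_*)\to0$ and $\Gamma(\infty)\to v>0$ in probability. Also $n\|D_\infty\mu\|_n^2\le C\delta^2$.

For small $\delta$, Lemma A.4 therefore applies with $\lambda_1=\infty$ and $g_n=v/2$. It shows that $\widetilde\lambda>\lambda_*$ with probability at least $7/18-o(1)$. On that event,
$$\|\widehat\mu_{\widetilde\lambda}-\mu\|\ge\delta w^p/2-\sup_\lambda\|S_\lambda e\|.$$
The last term is $o_{\mathbb P}(w^p)$ by Lemma A.1(d). □

**Proof of Theorem 3.3.** Since $N\ge K^2\ge n^{1/q}$, the statement about $\widehat\mu_{\rm obs}$ follows from Proposition 3.1. Put $w=n^{-1/(2q+1-\gamma)}$. Then
$$nw^{2q+1}=w^\gamma,\qquad h=o(w),\qquad K/N+n^{-1/2}=o(w^\gamma),\qquad(\log n/n)^{1/2}=o(w^q).$$

For the lower bound, take $\lambda_1=(\delta w)^{2q}$ and $\lambda_*=(\delta^2w)^{2q}$. Lemmas A.3, A.5 and A.6 show that, with probability tending to one,
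$$\Gamma(\lambda_1)\ge c\delta^\gamma w^\gamma,\qquad\Gamma(\lambda_*)\le C\delta^{2\gamma}w^\gamma,\qquad n\|D_{\lambda_1}\mu\|_n^2\le C\delta^{2q+1}w^\gamma .$$
The constants do not depend on $\delta$, so Lemma A.4 applies for small $\delta$. When $\widetilde\lambda>\lambda_*$, Lemma A.6 gives $\|\mu-S_{\widetilde\lambda}\mu\|\ge c\delta^{2q}w^q$. The stochastic term is $o_{\mathbb P}(w^q)$ by Lemma A.1(d).

For the upper bound, use the notation of Lemma A.3 and set
$$\Xi(\lambda)=n\langle e,(S_0-S_\lambda)e\rangle+2\widehat\Gamma(\lambda).$$
This function is nonnegative and nondecreasing, and $\mathbb E_T\Xi=3\Gamma$. Because $\mu$ is a spline,
$$\|(S_0-S_\lambda)Y\|_n^2\ge\tfrac12\|D_\lambda\mu\|_n^2-\langle e,(S_0-S_\lambda)e\rangle .$$
Insert this into $\Psi(\widetilde\lambda)\le0$, and use $\xi_nx\le nx^2/4+\xi_n^2/n$ for the remainder. We obtain
$$\tfrac n4\|D_{\widetilde\lambda}\mu\|_n^2\le\Xi(\widetilde\lambda)+o_{\mathbb P}(w^\gamma).$$
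With probability tending to one, $\Gamma(\lambda)\le Cb_\lambda^\gamma$ whenever $b_\lambda\ge w$.

For $j\ge0$, let $\lambda^{(j)}\in[0,\infty]$ be the largest $\lambda$ with $b_\lambda\le2^{j+1}w$. Outside one event of vanishing probability, Lemma A.6 shows that
$$2^jw\le b_{\widetilde\lambda}<2^{j+1}w\quad\Longrightarrow\quad\Xi(\lambda^{(j)})\ge c\,2^{j(2q+1)}w^\gamma .$$
By Markov's inequality, the event on the right has conditional probability at most $C2^{-j(2q+1-\gamma)}$. Summing over large $j$ gives $b_{\widetilde\lambda}=O_{\mathbb P}(w)$. Lemma A.1(c,d) completes the proof. □

### A.2. Technical lemmas for mean function estimation

The first lemma gives bounds of the type in [12, Lemma A.6], uniformly in $\lambda$. Its proof uses the exponential conjugation method of Combes and Thomas [5].

**Lemma A.1.** *Write $b=b_\lambda$. The following hold for all $\lambda\in[0,\infty]$, with $\lambda<\infty$ in (a).*

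*(a) For $f=B'\theta$, we have $b^{2j}\|\partial^j\theta\|_h^2\le Ca_\lambda(f)$ for $j\le q$, and $b^{2j+1}\|\partial^j\theta\|_{\max}^2\le Ca_\lambda(f)$ for $j<q$. In particular, $b\|f\|^2+b^2\|f^{(1)}\|_{L_2}^2\le Ca_\lambda(f)$.*

*(b) $|(H_\lambda^{-1})_{kl}|\le Cb^{-1}e^{-c|k-l|h/b}$ and $|\mathcal K_\lambda(s,t)|\le Cb^{-1}e^{-c|s-t|/b}$.*

*(c) $\|S_\lambda u\|\le C\|u\|$, $\|S_\lambda\mu-\mu\|\le Cb^q\|\mu^{(q)}\|$, and $\|S_\lambda\psi_w\|\le Cw/b$ for $w\ge h$. Also $\sum_ks_k\simeq\sum_ks_k^2\simeq1/b$.*

*(d) $\sup_\lambda\|S_\lambda e\|=O_{\mathbb P}\{(\log n/n)^{1/2}\}$.*

**Proof.** (a) The B-spline coefficients of $f^{(j)}$ are $\partial^j\theta$. Thus $\|\partial^j\theta\|_h\simeq\|f^{(j)}\|_{L_2}$ and $\|\partial^j\theta\|_{\max}\simeq\|f^{(j)}\|$. By (A.1) and $h^q\|\partial^q\theta\|_h\le2^q\|\theta\|_h$,
$$\|f\|_{L_2}^2+b^{2q}\|f^{(q)}\|_{L_2}^2\le Ca_\lambda(f).$$
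Now apply the interpolation and Sobolev inequalities on intervals of length comparable to $b$.

(b) For $\lambda\ge1$, part (a) gives $(H_\lambda^{-1})_{kk}\le C$, which suffices. Let $\lambda<1$, so that $\lambda\le b^{2q}$. For small $\kappa>0$, put $z=e^{\pm\kappa h/b}$ and $E=\operatorname{diag}(z^k)$. Then
$$(\partial^qE\theta)_k=z^k\{(z\partial+\omega)^q\theta\}_k,\qquad\omega=(z-1)/h=O(\kappa/b).$$
By (a), $b^q\|\{(z\partial+\omega)^q-\partial^q\}\theta\|_h\le C\kappa\,a_\lambda(f)^{1/2}$, and likewise with $z^{-1}$ in place of $z$. The matrix $G_n$ is banded with entries $O(h)$. It follows that
$$|\theta'EH_\lambda E^{-1}\theta-\theta'H_\lambda\theta|\le C\kappa\,\theta'H_\lambda\theta .$$
For small $\kappa$, part (a) now gives $\theta'EH_\lambda E^{-1}\theta\ge cb\|\theta\|_{\max}^2$. If $\theta$ is the $l$th column of $EH_\lambda^{-1}E^{-1}$, the left side equals $\theta_l$. Hence $\|\theta\|_{\max}\le C/b$. Using both signs in $z$ proves the matrix bound, and the kernel bound follows.

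(c) Part (b) gives $\int|\mathcal K_\lambda(s,t)|(1+|s-t|/b)^q\,dQ_n(s)\le C$. Since $S_\lambda$ reproduces polynomials of degree less than $q$, the first two bounds follow from this and Taylor's formula. The third follows from $\int\psi_w\,dQ_n\le Cw$.

Next, $\sum_ks_k=\int\mathcal K_\lambda(t,t)\,dQ_n(t)\le C/b$. We have $\int\mathcal K_\lambda(s,t)\,dQ_n(s)=1$, and the range $|s-t|\le Cb$ contributes at least $1/2$. The Cauchy–Schwarz inequality gives $\sum_ks_k^2=\iint\mathcal K_\lambda^2\,dQ_n\,dQ_n\ge c/b$.

(d) The absolute row sums of $H_\lambda^{-1}$ are at most $C/h$. Hence $\|S_\lambda e\|\le C\max_k|\langle e,B_k/h\rangle|$. Given the design, these $K\le n$ variables are centered Gaussian with variances at most $C/n$. □

**Lemma A.2.** *If $\lambda\ge\lambda_0$ and $\lambda_0<\infty$, then*
$$a_{\lambda_0}(S_{\lambda_0}u-S_\lambda u)\le\|D_\lambda u\|_n^2-\|D_{\lambda_0}u\|_n^2.$$

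**Proof.** In the basis $\phi_k$, this is the inequality $(x-y)^2/x\le(x-y)(2-x-y)$ for $0\le y\le x\le1$ and $x>0$. □

**Lemma A.3.** *Let $\|\mu\|\le1$. Define the nondecreasing functions*
$$\widehat\Gamma(\lambda)=n\langle e,(S_0^\circ-S_\lambda^\circ)e\rangle,\qquad\Gamma(\lambda)=\mathbb E_T\widehat\Gamma(\lambda)=n\mathbb E_T\langle e,(S_0-S_\lambda)e\rangle .$$
*Then*
$$\Psi(\lambda):=n\{\widetilde{\mathrm{CV}}(\lambda)-\widetilde{\mathrm{CV}}(0)\}=n\|(S_0-S_\lambda)Y\|_n^2-2\widehat\Gamma(\lambda)+R_\lambda,$$
*where $|R_\lambda|\le\xi_n(\|D_\lambda\mu\|_n+n^{-1/2})$ and $\xi_n=O_{\mathbb P}(1)$ does not depend on $\lambda$. For deterministic $\lambda=\lambda_n$, we have $\widehat\Gamma(\lambda)=\Gamma(\lambda)+O_{\mathbb P}(n^{-1/2})$. Finally,*
$$\sup_\lambda|\Gamma(\lambda)-V(\lambda)+V(0)|=O_{\mathbb P}(K/N).$$

**Proof.** Put $r=D_\lambda Y$. By (A.2),
$$\widetilde{\mathrm{CV}}(\lambda)=\|r\|_n^2+2\langle r,S_\lambda^\circ r\rangle+O(n^{-2})\|Y\|_n^2 .$$
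Replacing $r$ by $e$ in the middle term costs at most $Cn^{-1}\|r-e\|_n(\|Y\|_n+\|e\|_n)$. Here $\|r-e\|_n\le\|D_\lambda\mu\|_n+\|S_0e\|_n$. The expansion follows from (A.4), the bound $\|D_0\mu\|_n\le\|D_\lambda\mu\|_n$, and the fact that $S_0$ is a projection.

Given the design, $\widehat\Gamma(\lambda)$ is a sum of $n$ independent terms. By (A.2), each has second moment at most $Cn^{-2}$. This proves the second claim.

For the last claim, write $e=\bar X+\widetilde e$, where $\bar X=n^{-1}\sum_iX_i$ is evaluated at all design points. The two parts are conditionally uncorrelated. The first contributes exactly $V(\lambda)-V(0)$ to $\Gamma(\lambda)$. The second contributes a nonnegative amount that is at most
$$n\mathbb E_T\|S_0\widetilde e\|_n^2\le Cnh^{-1}\sum_k\mathbb E_T\langle\widetilde e,B_k\rangle^2 .$$
The errors contribute at most $Ch/(nN)$ to each summand. The processes contribute
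$$n^{-2}\sum_i\mathbb E_T\Big\{\int XB_k\,d(Q_{ni}-Q_n)\Big\}^2 .$$
This vanishes under the common design. Under the random design, replacing the average $Q_n$ by $Q$ can only increase it, and the result has expectation at most $Ch/(nN)$. □

**Lemma A.4.** *Let $\|\mu\|\le1$. Let $\lambda_*<\lambda_1$ and $g_n$ be deterministic, with $n^{-1/2}\ll g_n\preceq1$. Suppose that, with probability tending to one,*
$$\Gamma(\lambda_1)\ge g_n,\qquad\Gamma(\lambda_*)\le g_n/20,\qquad n\|D_{\lambda_1}\mu\|_n^2\le g_n/10 .$$
*Then $\liminf\mathbb P(\widetilde\lambda>\lambda_*)\ge7/18$.*

**Proof.** For $\lambda\le\lambda_1$, the remainder in Lemma A.3 is uniformly $o_{\mathbb P}(g_n)$. Monotonicity of $\widehat\Gamma$ gives
$$\inf_{\lambda\le\lambda_*}\Psi(\lambda)\ge-0.1g_n-o_{\mathbb P}(g_n).$$
On the other hand,
$$n\mathbb E_T\|(S_0-S_{\lambda_1})Y\|_n^2\le n\|D_{\lambda_1}\mu\|_n^2+\Gamma(\lambda_1)\le1.1\,\Gamma(\lambda_1).$$
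By Markov's inequality, $n\|(S_0-S_{\lambda_1})Y\|_n^2\le1.8\,\Gamma(\lambda_1)$ with conditional probability at least $7/18$. On that event, $\Psi(\lambda_1)\le-0.2g_n+o_{\mathbb P}(g_n)$. □

**Lemma A.5.** *For fixed continuous $\sigma$, $V(\lambda)\to0$ whenever $b_\lambda\to0$. Under the hypothesis of Theorem 3.2, $V(\infty)$ converges in probability to some $v>0$. Under (3.1), $V(\lambda)\le Cb_\lambda^\gamma$, and $V(\lambda)\ge cb_\lambda^\gamma$ whenever $b_\lambda/h$ is sufficiently large.*

**Proof.** Since $S_\lambda$ reproduces constants,
$$V(\lambda)=\tfrac12\iint\mathcal K_\lambda(s,t)\,\mathbb E\{X(s)-X(t)\}^2\,dQ_n(s)\,dQ_n(t).$$
Lemma A.1(b) gives the first claim and the upper bound.

The quantity $V(\infty)$ is the expected squared $L_2(Q_n)$ distance from $X$ to the polynomials of degree less than $q$. By weak convergence of $Q_n$, it tends to the corresponding quantity for $Q$, where $Q$ is uniform under the common design. The limit vanishes only for the excluded covariance functions.

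For the lower bound, put $b=b_\lambda$, $\lambda_j=4^{qj}\lambda$ and $f_j=S_{\lambda_j}X$, stopping at the first $\lambda_j\ge1$. Lemmas A.1(a) and A.2 give
$$\mathbb E_T\|f_j^{(1)}-f_{j+1}^{(1)}\|_{L_2}^2\le C(2^jb)^{-2}V(\lambda_{j+1})\le C(2^jb)^{\gamma-2}.$$
At the last index, $\|f_j^{(1)}\|_{L_2}\le C\|X\|_n$ by Lemma A.1(a). The triangle inequality yields $\mathbb E_T\|f_0^{(1)}\|_{L_2}^2\le Cb^{\gamma-2}$.

Partition $[0,1]$ into intervals of length comparable to $\eta b$, where $\eta b/h$ is large. Let $d(u)$ be the $L_2(Q_n)$ distance from $u$ to the functions constant on each interval. By (3.1), $\mathbb E_Td(X)^2\ge c(\eta b)^\gamma$. Also $d(f_0)\le C\eta b\|f_0^{(1)}\|_{L_2}$. Since $d(X)\le\|D_\lambda X\|_n+d(f_0)$,
$$c\eta^\gamma b^\gamma\le2V(\lambda)+C\eta^2b^\gamma .$$
Choose $\eta$ to be a small constant. □

**Lemma A.6.** *Let $\mu(t)=t^q/q!$ and $b=b_\lambda$. If $b/h$ is sufficiently large, then $\|D_\lambda\mu\|_n^2\simeq b^{2q+1}$ and $\|\mu-S_\lambda\mu\|\ge cb^q$.*

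**Proof.** The coefficients $\theta$ of $\mu$ satisfy $\partial^q\theta\equiv1$. Let $\beta$ be the coefficients of $f=\mu-S_\lambda\mu$. For $\lambda\le1$, the normal equations, telescoping and Lemma A.1(a) give
$$a_\lambda(f)=\lambda h\sum_k(\partial^q\beta)_k\le2\lambda\|\partial^{q-1}\beta\|_{\max}\le Cb^{q+1/2}a_\lambda(f)^{1/2}.$$
This proves the upper bound, which is trivial for $\lambda>1$.

For the lower bounds we may take $\lambda<\infty$. Let $R=\lfloor b/h\rfloor$, and define $\varepsilon\ge0$ by $h\sum_{k\le R}\beta_k^2=\varepsilon^2b^{2q+1}$. Both bounds follow once $\varepsilon\ge c$.

For $l\le R-m$, set $\varphi_k=\binom{l-k+q-1}{q-1}$ if $k\le l$, and $\varphi_k=0$ otherwise. Then $(\partial^q\varphi)_k=(-h)^{-q}1_{\{k=l\}}$ and $\|\varphi\|_h\le Ch^{1/2}R^{q-1/2}$. Testing the normal equations with $\varphi$ gives
$$\lambda h^{1-q}|1-(\partial^q\beta)_l|=|\varphi'G_n\beta|\le C\varepsilon b^{2q}h^{1-q}.$$
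Since $\lambda\ge b^{2q}$, either $\varepsilon\ge c$, or $(\partial^q\beta)_l\ge1/2$ for all $l\le R-m$. In the second case, the $q$th difference of $\beta$ with step $r=\lfloor R/(4q)\rfloor$ is at least $(rh)^q/2$ at each $k\le R/4$. Squaring and summing again gives $\varepsilon\ge c$. □

### A.3. Proof of the theorem for covariance function estimation

**Notation.** The univariate notation now refers to $\mathbb R^N$, with $L$ in place of $K$. Complete $\phi_1,\dots,\phi_L$ to an orthonormal basis of $\mathbb R^N$, and set $s_k=0$ for $k>L$.

For arrays, $\langle\cdot,\cdot\rangle$ averages over the full grid and $\langle\cdot,\cdot\rangle_*$ averages over $j\ne l$. They are related by
$$\langle F,G\rangle_*-\langle F,G\rangle=\frac1{N-1}\Big\{\langle F,G\rangle-\frac1N\sum_j(FG)(T_j,T_j)\Big\}.\tag{A.6}$$
A tensor-product spline satisfies $F(T_j,T_j)^2\le Ch^{-1}\|F(T_j,\cdot)\|_n^2$. Hence $\|F\|_*^2=\{1+O(L/N)\}\|F\|_n^2$ on such splines.

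If $F=\sum_{k,l\le L}F_{kl}\,\phi_k\otimes\phi_l$, then $\mathcal P_\lambda(F)=\sum p_{kl}(\lambda)F_{kl}^2$, where $p_{kl}(\lambda)=(s_ks_l)^{-1}-1$. For large $n$, the Cauchy–Schwarz inequality and Lemma A.1(b) give
$$A_\lambda(F):=\|F\|_*^2+\mathcal P_\lambda(F)\ge\frac12\sum_{k,l\le L}\frac{F_{kl}^2}{s_ks_l}\ge cb_\lambda^2\|F\|^2 .\tag{A.7}$$

Write $\widehat\sigma_\lambda=\mathbf S_\lambda\bar Z$, where bars denote averages over subjects. The operators $\mathbf S_\lambda$ are positive semidefinite contractions for $\langle\cdot,\cdot\rangle_*$, and
$$\langle F,\mathbf S_\lambda F\rangle_*=\sup_G\frac{\langle F,G\rangle_*^2}{A_\lambda(G)},\tag{A.8}$$
with the supremum over nonzero splines. Thus they decrease in $\lambda$. Because the diagonal is omitted, they need not commute.

Let $\widehat{\mathbf C}$ be the sample covariance operator of the $Z_i$, with divisor $n-1$. The leave-out residual of subject $i$ is $(I-\mathbf S_\lambda)\bar Z+\{I+\mathbf S_\lambda/(n-1)\}(Z_i-\bar Z)$. Up to a term free of $\lambda$, therefore,
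$$\mathrm{CV}_\sigma(\lambda)=\|(I-\mathbf S_\lambda)\bar Z\|_*^2+\frac2n\operatorname{tr}(\mathbf S_\lambda\widehat{\mathbf C})+\frac{\operatorname{tr}(\mathbf S_\lambda^2\widehat{\mathbf C})}{n(n-1)}.\tag{A.9}$$

Put $Z_i^0=e_i\otimes e_i=X_i\otimes X_i+W_i$, with sample covariance operator $\widehat{\mathbf C}^0$. Then $\bar Z=\bar Z^0-\bar e\otimes\bar e$ and $\|\bar e\otimes\bar e\|_*=O_{\mathbb P}(1/n)$. The averages of $\|Z_i^0\|_*^2$ and $\|Z_i-Z_i^0\|_*^2$ are $O_{\mathbb P}(1)$ and $O_{\mathbb P}(1/n)$, respectively. Hence $\operatorname{tr}\widehat{\mathbf C}=O_{\mathbb P}(1)$, and $\widehat{\mathbf C}-\widehat{\mathbf C}^0$ has trace norm $O_{\mathbb P}(n^{-1/2})$.

Finally, let
$$\Delta_\lambda=\|\widehat\sigma_\lambda-\sigma\|,\qquad\beta_\lambda=\|(S_\lambda\otimes S_\lambda)\sigma-\sigma\|.$$
All stochastic bounds are uniform over $\mathcal S_q$. We use Gaussian hypercontractivity [8]: a polynomial $U$ of degree $d$ in jointly Gaussian variables satisfies $(\mathbb E|U|^r)^{1/r}\le(r-1)^{d/2}(\mathbb EU^2)^{1/2}$ for $r\ge2$.

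**Proof of Theorem 4.1: upper bound.** Let $w=h\vee(nN)^{-1/(2q+3)}\vee n^{-1/(2q)}$ and $\lambda_0=w^{2q}$. By Lemma A.7, $\sup_{\lambda\le9\lambda_0}\Delta_\lambda=O_{\mathbb P}(w^q)$. Consider $\lambda>9\lambda_0$, and put $g=\widehat\sigma_{\lambda_0}-\widehat\sigma_\lambda$.

*Step 1: the increase in the residual sum of squares.* By the normal equations at $\lambda_0$,
$$\|\bar Z-\widehat\sigma_\lambda\|_*^2-\|\bar Z-\widehat\sigma_{\lambda_0}\|_*^2=\|g\|_*^2+2\mathcal P_{\lambda_0}(g)+2\mathcal P_{\lambda_0}(\widehat\sigma_\lambda,g).$$
Subtracting the normal equations at the two parameters gives, for every spline $F$,
$$\langle g,F\rangle_*+\mathcal P_{\lambda_0}(g,F)=(\mathcal P_\lambda-\mathcal P_{\lambda_0})(\widehat\sigma_\lambda,F).$$
Choose $F_{kl}=g_{kl}\,p_{kl}(\lambda_0)/\{p_{kl}(\lambda)-p_{kl}(\lambda_0)\}$, with $0/0=0$. The multipliers lie in $[0,1/8]$, so $\mathcal P_{\lambda_0}(g,F)\ge0$ and $\|F\|_*\le\|g\|_*/4$. The right side equals $\mathcal P_{\lambda_0}(\widehat\sigma_\lambda,g)$, which is therefore at least $-\|g\|_*^2/4$.

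By (A.7), the residual sum of squares increases by at least $A_{\lambda_0}(g)/2\ge cw^2\|g\|^2$. The case $\lambda=\infty$ follows by continuity.

*Step 2: the decrease in the trace term.* Since $0\le\mathbf S_\lambda\le\mathbf S_{\lambda_0}\le I$,
$$\langle Z_i^0,(\mathbf S_{\lambda_0}-\mathbf S_\lambda)Z_i^0\rangle_*\le2\langle X_i\otimes X_i,(I-\mathbf S_\lambda)(X_i\otimes X_i)\rangle_*+2\langle W_i,\mathbf S_{\lambda_0}W_i\rangle_* .$$
By Lemma A.8, the average of the last term is $O_{\mathbb P}\{1/(Nw)\}$. For $F=X\otimes X$, minimizing over splines $G$ gives
$$\begin{aligned}\langle F,(I-\mathbf S_\lambda)F\rangle_*&=\min_G\{\|F-G\|_*^2+\mathcal P_\lambda(G)\}\le2\min_G\{\|F-G\|_n^2+\mathcal P_\lambda(G)\}\\&=2\{\|X\|_n^4-\langle X,S_\lambda X\rangle^2\}\le4\|X\|_n^2\langle X,D_\lambda X\rangle .\end{aligned}$$
The average of the last expression over subjects is $4\sum_{k\le N}(1-s_k)u_k$, where $u_k=n^{-1}\sum_i\|X_i\|_n^2\langle X_i,\phi_k\rangle^2$.

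Put $v_k=\mathbb E\langle X,\phi_k\rangle^2$, so that $\sum_kv_k\le1$. Gaussian moment bounds give $\mathbb Eu_k\le3v_k$ and $\mathbb E|u_k-\mathbb Eu_k|\le Cv_kn^{-1/2}$. The average is thus at most $12V(\lambda)+O_{\mathbb P}(n^{-1/2})$, uniformly in $\lambda$.

Because every $v_k$ is nonnegative,
$$V(\lambda)\le\sum_{k\le N}(1-s_k^2)v_k=\frac1N\sum_j\{\sigma-(S_\lambda\otimes S_\lambda)\sigma\}(T_j,T_j)\le\beta_\lambda .\tag{A.10}$$
Consequently, uniformly in $\lambda\ge\lambda_0$,
$$\operatorname{tr}\{(\mathbf S_{\lambda_0}-\mathbf S_\lambda)\widehat{\mathbf C}\}\le C\beta_\lambda+O_{\mathbb P}\{n^{-1/2}+(Nw)^{-1}\}.$$

*Step 3: conclusion.* Take $\lambda=\widehat\lambda_\sigma$. By Lemma A.7, $\beta_\lambda\le\frac32\|g\|+O_{\mathbb P}(w^q)$. Since $\mathrm{CV}_\sigma(\lambda)\le\mathrm{CV}_\sigma(\lambda_0)$, (A.9) and Steps 1 and 2 yield
$$w^2\|g\|^2\le Cn^{-1}\|g\|+O_{\mathbb P}\{n^{-1}w^q+(nNw)^{-1}\}.$$
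As $q\ge2$, we have $n^{-1}\le w^{2q}\le w^{q+2}$. Also $(nNw)^{-1}\le w^{2q+2}$. Hence $\|g\|^2\le Cw^q\|g\|+O_{\mathbb P}(w^{2q})$, and so $\|g\|=O_{\mathbb P}(w^q)$. □

**Proof of Theorem 4.1: lower bound.** Let $u$ be a bump of height one in half of a knot interval, as in the proof of Theorem 3.2. The covariance $ch^qu\otimes u$ lies in $\mathcal S_q$. Restricting to a line through its peak shows that every spline is at distance at least $c'h^q$ from it.

The constant covariances $1/2$ and $1/2+\delta n^{-1/2}$ give data distributions with Kullback–Leibler divergence $O(\delta^2)$, even if the $X_i$ are observed. For small $\delta$, every estimator errs by at least $\delta n^{-1/2}/2$ with probability at least $0.4$ under one of them.

Put $w=(nN)^{-1/(2q+3)}$. By passing to subsequences, it remains to treat the case $w^q/(h^q+n^{-1/2})\to\infty$. Take
$$\sigma=\tfrac12+\sigma_1,\qquad\sigma_1=\delta w^q\psi_w\otimes\psi_w,\qquad X=2^{-1/2}\zeta_0+(\delta w^q)^{1/2}\zeta_1\psi_w,$$
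with $\zeta_0,\zeta_1$ independent standard normal variables. For small $\delta$, $\sigma\in\mathcal S_q$.

Let $\lambda_*$ be as in (A.5). For $\lambda\ge\lambda_*$ we have $\beta_\lambda\ge3\delta w^q/4$. By Lemma A.7, it suffices to prove that $\mathbb P(\widehat\lambda_\sigma>\lambda_*)\to1$.

*Step 1: comparison with $\lambda=\infty$.* The operator $\mathbf S_\infty$ is the projection onto the $q^2$-dimensional null space of the penalty, and $\mathbf S_\lambda$ fixes that space. Thus $\mathbf R_\lambda=\mathbf S_\lambda-\mathbf S_\infty$ is a positive semidefinite contraction that annihilates constants. By (A.9),
$$n\{\mathrm{CV}_\sigma(\lambda)-\mathrm{CV}_\sigma(\infty)\}\ge t_2-2t_1+2t_0,\tag{A.11}$$
where
$$t_2=n\|\mathbf R_\lambda\bar Z\|_*^2,\qquad t_1=n\langle\bar Z,\mathbf R_\lambda\bar Z\rangle_*,\qquad t_0=\operatorname{tr}(\mathbf R_\lambda\widehat{\mathbf C}).$$
Let $\lambda\le\lambda_*$ and $\tau=1/(Nb_\lambda)$. Then $\tau\ge cnw^{2q+2}$. Since $nw^{2q}\to\infty$ and $q\ge2$,
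$$w^{q+1}+N^{-1}\le Cw\tau,\qquad n^{-1/2}=o(\tau).$$

*Step 2: traces.* Write $Z_i^0=\zeta_{0i}^2/2+\sigma_1+U_i$. Off the diagonal, $U_i$ is centered; let $\mathbf C$ be its covariance operator. Since $\mathbb E\|U_i-W_i\|_*^2\le Cw^{q+1}$, Lemma A.8 gives
$$\|\mathbf C\|_{\rm op}\le Cw\tau,\qquad\operatorname{tr}(\mathbf R_\lambda\mathbf C)\le C\tau .$$
The component $2^{-1/2}\zeta_0(1\otimes\epsilon+\epsilon\otimes1)$ of $U$ is uncorrelated with the rest. With $F_k=1\otimes\phi_k+\phi_k\otimes1$, this gives
$$\operatorname{tr}(\mathbf S_\lambda^2\mathbf C)\ge\frac{\sigma_\epsilon^2}{2N}\sum_{k\le L}\|\mathbf S_\lambda F_k\|_*^2 .$$
Here $\|F_k\|_*\simeq1$ and $A_\lambda(F_k)\le C/s_k$. Taking $G=F_k$ in (A.8) shows that $\|\mathbf S_\lambda F_k\|_*\ge cs_k$. By Lemma A.1(c),
$$\operatorname{tr}(\mathbf R_\lambda^2\mathbf C)\ge cN^{-1}\sum_ks_k^2-q^2\|\mathbf C\|_{\rm op}\ge c_3\tau,$$
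where $c_3>0$ does not depend on $\delta$.

*Step 3: concentration at one parameter.* For $\mathbf A\in\{\mathbf R_\lambda,\mathbf R_\lambda^2\}$, the variable $n\langle\bar U,\mathbf A\bar U\rangle_*$ has mean $\operatorname{tr}(\mathbf{AC})$. By independence and hypercontractivity, its variance is at most
$$2\|\mathbf C\|_{\rm op}\operatorname{tr}(\mathbf{AC})+n^{-1}\mathbb E\langle U,\mathbf AU\rangle_*^2\le Cw\tau^2 .$$
Likewise,
$$\operatorname{tr}(\mathbf R_\lambda\widehat{\mathbf C}^0)=\frac1{n-1}\Big\{\sum_i\langle U_i,\mathbf R_\lambda U_i\rangle_*-n\langle\bar U,\mathbf R_\lambda\bar U\rangle_*\Big\}$$
has mean $\operatorname{tr}(\mathbf R_\lambda\mathbf C)$ and variance at most $C\tau^2/n$.

Replacing $\widehat{\mathbf C}^0$ by $\widehat{\mathbf C}$ costs $o_{\mathbb P}(\tau)$, uniformly in $\lambda\le\lambda_*$. Apart from a constant array, $\bar Z-\bar U=\sigma_1-\bar e\otimes\bar e$, and
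$$n\|\sigma_1-\bar e\otimes\bar e\|_*^2\le C\delta^2\tau+O_{\mathbb P}(1/n).$$

*Step 4: uniformity.* Cover $[0,\lambda_*]$ by the grid consisting of $0$ and the points $\eta h^{2q}(1+\eta)^j\le\lambda_*$, $j\ge0$. For fixed $\eta$ it has $O(\log n)$ points, and $w\log n\to0$. Chebyshev's inequality and Steps 2 and 3 show that, with probability tending to one, at every grid point
$$t_0,t_1,t_2\le C\tau,\qquad t_2-2t_1+2t_0\ge(c_3/2-C\delta)\tau .$$
Let $\lambda'$ be the largest grid point not exceeding $\lambda$. Then $A_{\lambda'}\le A_\lambda\le(1+C\eta)A_{\lambda'}$; for $\lambda'=0$ this uses $\nu_k\le Ch^{-2q}$. Applying (A.8) on the orthogonal complement of the null space gives
$$0\le\mathbf R_{\lambda'}-\mathbf R_\lambda\le C\eta\,\mathbf R_{\lambda'} .$$
In passing from $\lambda'$ to $\lambda$, therefore, $t_0$ and $t_1$ change by at most $C\eta\tau$, and $t_2^{1/2}$ changes by at most $C(\eta\tau)^{1/2}$.

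For small $\delta$ and $\eta$, the right side of (A.11) is thus positive on all of $[0,\lambda_*]$ with probability tending to one. No point of that interval is then a minimizer. □

### A.4. Technical lemmas for covariance function estimation

**Lemma A.7.** *For all $\lambda$, we have $\beta_\lambda\le Cb_\lambda^q$ and $|\Delta_\lambda-\beta_\lambda|\le\Delta_\lambda/2+\chi_n$, where $\chi_n=O_{\mathbb P}(n^{-1/2})$ does not depend on $\lambda$.*

**Proof.** The first bound is Lemma A.1(c) applied in each variable. Test the normal equations with $F=\mathcal K_\lambda(\cdot,s)\otimes\mathcal K_\lambda(\cdot,t)$, which represents evaluation at $(s,t)$ for the form $\|\cdot\|_n^2+\mathcal P_\lambda$. This gives
$$\widehat\sigma_\lambda(s,t)=\langle\sigma,F\rangle+\langle\bar Z-\sigma,F\rangle_*+\{\langle\widehat\sigma_\lambda-\sigma,F\rangle-\langle\widehat\sigma_\lambda-\sigma,F\rangle_*\}.$$
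The first term is $(S_\lambda\otimes S_\lambda)\sigma(s,t)$. By (A.6) and Lemma A.1(b), the term in braces is at most $C\Delta_\lambda/(Nh)\le\Delta_\lambda/2$ in absolute value.

For the middle term, note that $F$ is a combination of the functions $B_k\otimes B_l/h^2$ with bounded sum of absolute coefficients. We treat the three parts of
$$\bar Z-\sigma=(\overline{X\otimes X}-\sigma)+\bar W-\bar e\otimes\bar e .$$

Equip $\mathbb R^N$ with the Hilbert norm $\|u\|_H^2=u_1^2+N\sum_j(u_{j+1}-u_j)^2$, so that $u_j^2\le2\|u\|_H^2$. Since $q\ge2$, we have $\mathbb E\{X(s)-X(t)\}^2\le(s-t)^2$, and hence $\mathbb E\|X\|_H^4\le C$. It follows that $\mathbb E\|\overline{X\otimes X}-\sigma\|_{H\otimes H}^2\le C/n$. The largest entry of the first part is therefore $O_{\mathbb P}(n^{-1/2})$.

By Lemma A.8, $\langle W_i,B_k\otimes B_l/h^2\rangle_*$ has variance at most $CL/N$. It is a centered Gaussian polynomial of degree two, so its subexponential norm is at most $C(L/N)^{1/2}$. Bernstein's inequality and a union bound show that the second part contributes $O_{\mathbb P}[\{L\log n/(nN)\}^{1/2}]=o_{\mathbb P}(n^{-1/2})$.

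Finally, each $\langle|\bar e|,B_k/h\rangle$ has sub-Gaussian norm at most $Cn^{-1/2}$. The third part thus contributes $O_{\mathbb P}(\log n/n)$. □

**Lemma A.8.** *The array $W=X\otimes\epsilon+\epsilon\otimes X+\epsilon\otimes\epsilon$ satisfies*
$$\mathbb E\langle W,F\rangle_*^2\le\frac CN\|F\|_*^2,\qquad\mathbb E\langle W,\mathbf S_\lambda W\rangle_*\le\frac C{Nb_\lambda},$$
*and, for $u,v\in\mathbb R^N$,*
$$\mathbb E\langle W,u\otimes v\rangle_*^2\le\frac CN\big\{\|v\|_n^2\,\mathbb E\langle X,u\rangle^2+\|u\|_n^2\,\mathbb E\langle X,v\rangle^2\big\}+\frac C{N^2}\|u\|_n^2\|v\|_n^2 .$$

**Proof.** Independence of the errors gives $\mathbb E\langle\epsilon\otimes\epsilon,F\rangle_*^2\le CN^{-2}\|F\|_*^2$ and
$$\mathbb E\langle X\otimes\epsilon,F\rangle_*^2\le CN^{-4}\sum_l\mathbb E\Big\{\sum_{j\ne l}X(T_j)F(T_j,T_l)\Big\}^2 .$$
The term $\epsilon\otimes X$ is symmetric. The Cauchy–Schwarz inequality gives the first bound. For $F=u\otimes v$, the inner sum equals $v_l\{N\langle X,u\rangle-X(T_l)u_l\}$, which gives the third.

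By (A.7) and (A.8), $\langle W,\mathbf S_\lambda W\rangle_*\le2\sum_{k,l}s_ks_l\langle W,\phi_k\otimes\phi_l\rangle_*^2$. By the third bound, its expectation is at most
$$\frac CN\sum_ks_k+\frac C{N^2}\Big(\sum_ks_k\Big)^2\le\frac C{Nb_\lambda}.\qquad\square$$
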